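\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Universal perturbations can be polynomially longer than a gradient step on random two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cherapanamjeri, Gidel and Tachet des Combes showed that one gradient step of constant length fools a random two-layer network, and remarked that for ReLU the direction of the step can be chosen independently of the input. We determine how far this remark extends. A Lipschitz activation admits such a universal direction exactly when its Hermite coefficient of degree one is nonzero. Otherwise, let $p\ge 2$ be the lowest positive degree with a nonzero coefficient. In dimension $d$ and at any large width $k$, the shortest universal perturbation then has norm of order $\min(k^{1/4},d^{1/2-1/(2p)})$. An attacker whose budget $R$ is below this threshold needs $\exp(\Theta(\min(d,k)/R^2))$ different perturbations, while above it two suffice. We also find the limiting fooling rate at the threshold for narrow and for wide networks. In the wide case it is determined by the ground state energy of a spherical spin glass.
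\end{abstract}

\section{Introduction}
We work in the model of \cite{BCGT}, namely
\[
f(x)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x)\,,
\]
with independent weights $w_\ell\sim\cN(0,\frac1d\mathrm I_d)$ and independent uniform signs $a_\ell$. The activation $\psi$ is Lipschitz and not affine. The input $x$ is uniform on $\sqrt d\cdot\mS^{d-1}$, and $\P_x,\E_x$ refer to $x$ alone, with the network fixed. Throughout, $Z\sim\cN(0,1)$, $n=\min(d,k)$, and $\cB_R$ is the centered ball of radius $R$ in $\R^d$.

The main result of \cite{BCGT} is that a step of length $O(1)$ along $\nabla f(x)$ changes the sign of $f$. A remark in Section 1.1 of that paper adds that, for ReLU, the gradient can be replaced by the direction
\[
u=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell w_\ell\,,
\]
which is the same for all inputs. We ask whether such a strengthening is possible for other activations and, if it is not, how much the perturbation has to depend on the input.

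Let $B\ge1$ be an integer. An {\em attack of norm $R$ and complexity $B$} is a set $\Delta\subset\cB_R$ that is covered by at most $e^B$ linear subspaces, each of dimension at most $B$. It may depend on the network in any way. Its {\em fooling rate} is
\[
\P_x\big(\exists\,\delta\in\Delta:\ f(x)f(x+\delta)<0\big)\,.
\]
A universal direction with an input-dependent step size has complexity $1$, and so does a pair of perturbations (one for each class). An attacker who sees only $B$ bits about $x$, or who stays in a subspace of dimension $B$, has complexity $B$.

The answer depends on the smoothed activation $g(t)=\E[\psi(Z+t)-\psi(Z)]$. For $j\ge1$, the derivative $g^{(j)}(0)$ is the $j$-th Hermite coefficient of $\psi$. We set
\[
\mu=g'(0)=\E\psi'(Z),\qquad p=\min\{j\ge2:g^{(j)}(0)\ne0\},\qquad R_*=\min\big(k^{1/4},\,d^{\frac12-\frac1{2p}}\big)\,.
\]
The exponent $p$ is finite because $\psi$ is not affine. The absolute value and the cosine have $\mu=0$ and $p=2$. For any $p\ge2$, the trigonometric polynomial with $g(t)=\sin^p(t)$ has $\mu=0$ and exponent $p$.

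\begin{theorem}\label{thm:lower}
There is a constant $C$ depending only on $\psi$ such that, for all $d,k$ and $R\ge1$, with probability at least $1-Ce^{-d}$, every attack $\Delta$ of norm $R$ and complexity $B\le n$ satisfies
\begin{equation}\label{eq:main}
\E_x\sup_{\delta\in\Delta}\big|f(x+\delta)-f(x)-\mu\,u\cdot\delta\big|\le C\left(\frac{R^2}{\sqrt k}+\frac{R^p}{d^{(p-1)/2}}+R\sqrt{\frac Bn}\right).
\end{equation}
Moreover, for $\eps,\gamma\in(0,1)$ there is $c=c(\psi,\eps,\gamma)>0$ with the following property. If $1\le R\le cR_*$ and $B\le cn/R^2$, then with probability at least $1-\gamma$, every attack of norm $R$ and complexity $B$ that is orthogonal to $\mu u$ has fooling rate at most $\eps$.
\end{theorem}

When $\mu=0$, the last statement covers all attacks. The cosine network, for instance, is fooled by a gradient step of constant length \cite[Theorem 1]{BCGT}, yet it resists every universal direction up to length $cn^{1/4}$. At constant length, an attack on it needs $\Omega(n)$ bits about the input. By taking $p$ and $k$ large, one gets networks that resist universal perturbations of length $d^{0.499}$, on inputs of norm $\sqrt d$.

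When $\mu\ne0$, inequality \eqref{eq:main} and $\|u\|\approx1$ show that two constant multiples of $u$ fool most inputs, which extends the remark of \cite{BCGT}. The theorem also says that this direction is essentially the only one. For ReLU ($p=2$), an attack of complexity $1$ orthogonal to $u$ needs length $\Omega(n^{1/4})$. For $\tanh$ ($p=3$), it needs length $\Omega(\min(k^{1/4},d^{1/3}))$.

Our second result shows that neither condition in Theorem \ref{thm:lower} can be relaxed by more than a constant factor.

\begin{theorem}\label{thm:upper}
Assume $\mu=0$ and let $\eps,\gamma\in(0,1)$. There is $C=C(\psi,\eps,\gamma)$ such that, if $n\ge C$, each of the following holds with probability at least $1-\gamma$.
\begin{itemize}
\item[(i)] For a given $R\in[C,R_*]$, there is a set of at most $\exp(Cn/R^2)$ perturbations of norm at most $R$, lying in one subspace of dimension at most $Cn/R^2$, with fooling rate at least $1-\eps$.
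\item[(ii)] There is a pair of perturbations of norm at most $CR_*$ with fooling rate at least $1-\eps$.
\end{itemize}
\end{theorem}

Since $n/R_*^2\ge n^{1/p}$, the number of perturbations needed drops from $\exp(\Omega(n^{1/p}))$ to two while the budget grows by a constant factor. Our last result describes this transition exactly, on both sides of the critical width $k=d^{2-2/p}$.

Let $H$ be the centered Gaussian process on $\mS^{d-1}$ with covariance $\E[(z\cdot y)^p(z\cdot y')^p]$, where $z\sim\cN(0,\mathrm I_d)$. This covariance equals $\sum_{j=0}^p\binom pj^2j!\,(\E Z^{p-j})^2(y\cdot y')^j$, so $H$ is a mixed spherical spin glass. Its ground state energy
\[
e_p=\lim_{d\to\infty}d^{-1/2}\,\E\max_{y\in\mS^{d-1}}H(y)
\]
exists and is given by a variational formula \cite{CS,JT}. (The term $j=0$ does not affect the limit, and by rotation invariance the term $j=1$ is an external field.) The spectral edge of the GOE gives $e_2=2$.

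\begin{theorem}\label{thm:sharp}
Assume $\mu=0$, fix $r>0$, and let $d,k\to\infty$ with $R=rR_*$ and $1\le B=o(n/R^2)$. The supremum of the fooling rates of attacks of norm $R$ and complexity $B$ has expectation converging to $\P(|G|<\theta)$, where $G\sim\cN(0,\E\psi(Z)^2)$ and
\[
\theta=\begin{cases}
r^2\,\sup_{t\ne0}|g(t)|/t^2&\text{if }k/d^{2-2/p}\to0,\\[2pt]
r^p\,e_p\,|g^{(p)}(0)|/p!&\text{if }k/d^{2-2/p}\to\infty.
\end{cases}
\]
The limit is attained by a pair of perturbations.
\end{theorem}

For $\psi(t)=|t|$ and $R=rn^{1/4}$, the limit is $\P(|Z|<r^2/\sqrt{2\pi})$ when $k\ll d$ and $\P(|Z|<2r^2/\sqrt{2\pi})$ when $k\gg d$. We do not identify the limit when $k$ is of order $d^{2-2/p}$, although Theorems \ref{thm:lower} and \ref{thm:upper} apply there too.

\subsection{Related works}
The study of gradient attacks on random networks in \cite{DS,BCGT} was continued by \cite{BBC} for deep ReLU networks, by \cite{MW} for general activations and arbitrary widths, and by \cite{DM} for convolutional networks. The attacks in these theorems depend on the input, and their constant length is optimal. We are not aware of an earlier lower bound, beyond this constant one, for universal perturbations of random two-layer networks.

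Universal perturbations were found experimentally in \cite{MFFF}. Two sufficient conditions for their existence are given in \cite{MFFFS}: the normals to the decision boundary lie near a small subspace, or the boundary has curved directions shared across inputs. In our model these correspond to $\mu\ne0$ and to $p=2$. Universal directions for certain trained ReLU networks are constructed in \cite{VYS,MYV}.

The closest works to our tradeoff between $B$ and $R$ are \cite{FMF,DGG}. They show that a random subspace of dimension $B$ fools a locally flat classifier at norm about $\sqrt{d/B}$, and \cite{DGG} applies this to random ReLU networks. The case $k>d$ of Theorem \ref{thm:upper}(i) is a version of their argument. A converse appears in \cite{DGG} for convex functions, under an assumed bound on the alignment of the subspace with all gradients. Theorem \ref{thm:lower} needs no such assumptions and holds for all subspaces at once, including those chosen after seeing the weights.

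When $\mu=0$, the number $p$ is known in single-index learning as the information exponent \cite{BGJ}. The competition between a few large summands and a Gaussian bulk is familiar from empirical moments of random vectors \cite{ALPT}. We borrow the splitting of a Rademacher sum into a head and a tail from \cite{MS}, and the Lindeberg argument for ground states from \cite{Cha}.

\subsection{The landscape seen by a universal attacker}
Here is an informal account of the three terms in \eqref{eq:main}, for $\mu=0$. Averaging $f(x+\delta)-f(x)$ over $x$ gives approximately another random network,
\[
M(\delta)=\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell\,g(w_\ell\cdot\delta)\,,
\]
whose activation vanishes to order $p$ at the origin. A universal attacker has to make $|M|$ of order one, and can do so in two ways. The first is to move about $R^2$ neurons by a constant each, which gains $R^2/\sqrt k$. The second is to move every neuron by about $R/\sqrt d$. Then $M(\delta)$ has standard deviation $(R/\sqrt d)^p$, and optimizing over $d$ dimensions multiplies this by $\sqrt d$. The smaller of the two resulting radii is $R_*$.

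Below $R_*$, the attacker can only exploit the fluctuations of $f(x+\delta)-f(x)$ in $x$. These turn out to be of order $R/\sqrt n$, with Gaussian tails, for every $\delta\in\cB_R$. Choosing the best of $e^B$ perturbations multiplies them by $\sqrt B$.

\subsection{Proof strategy}
The bound on $M$ follows from Bernstein's inequality and chaining, and the two terms of Bernstein's inequality give the two mechanisms above. The main difficulty is the bound on the fluctuations. It has to hold for perturbations that depend on the weights, and the Hessian estimates of \cite{BCGT} are unavailable for an activation that is only Lipschitz. We instead view $\delta\mapsto f(\cdot+\delta)-f(\cdot)$ as a process with values in $L^q$. A Brascamp--Lieb inequality shows that a test function on the sphere can be strongly correlated with only a few neurons. This gives enough concentration in the signs $a_\ell$ to chain over $\delta$.

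By rescaling we assume that $\psi$ is $1$-Lipschitz. Unless stated otherwise, $C$ denotes a constant that depends only on $\psi$ and may change from line to line, and $o(1)$ refers to $n\to\infty$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_q$ for $L^q$ norms.

\subsection{Scaling of the value and of suprema}
For every $x$ on the sphere, the variables $w_\ell\cdot x$ are i.i.d.\ standard Gaussians. So the law of $f(x)$ depends only on $k$, and it converges to that of $G$. By Markov's inequality, for any $\eps,\gamma$ there are $0<\tau<T$ such that, for all large $k$,
\begin{equation}\label{eq:value}
\P_x\big(\tau\le|f(x)|\le T\big)\ge1-\eps/2\quad\text{with probability at least }1-\gamma/2\,.
\end{equation}
All derivatives of $g$ of positive order are bounded. Hence, when $\mu=0$,
\begin{equation}\label{eq:g}
|g(t)|\le C|t|^p,\qquad|g'(t)|\le C\min(1,|t|^{p-1}),\qquad|g''(t)|\le C\min(1,|t|^{p-2})\,.
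\end{equation}

We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $Y_1,\dots,Y_k$ are i.i.d., centered, and $\E|Y_\ell|^q\le q!\,\nu^2b^{q-2}$ for all integers $q\ge2$, then
\begin{equation}\label{eq:bern}
\P\Big(\Big|\frac1{\sqrt k}\sum_{\ell=1}^k Y_\ell\Big|>2\nu\sqrt t+\frac{bt}{\sqrt k}\Big)\le2e^{-t}\,.
\end{equation}

Let $(X_\delta)_{\delta\in\cB_R}$ be a process with values in a normed space, with continuous paths and $X_0=0$. We call it {\em $A$-regular} if for all $\delta,\delta'\in\cB_R$ and $t\ge1$,
\[
\P\big(\|X_\delta-X_{\delta'}\|>At\|\delta-\delta'\|\big)\le2e^{-td}\,.
\]

\begin{lemma}\label{lem:chain}
If $X$ is $A$-regular and $t\ge1$, then with probability at least $1-e^{-2td}$,
\[
\|X_\delta-X_{\delta'}\|\le CAt\sqrt{R\|\delta-\delta'\|}\quad\text{for all }\delta,\delta'\in\cB_R\,.
\]
In particular $\sup_\delta\|X_\delta\|\le CAtR$ on this event.
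\end{lemma}
\begin{proof}
For $j\ge0$, let $N_j$ be a $2^{-j}R$-net of $\cB_R$ with at most $(3\cdot2^j)^d$ points. There are at most $e^{5(j+1)d}$ pairs in $N_j\times(N_j\cup N_{j+1})$. Apply regularity to each such pair with $8(j+1)t$ in place of $t$. The total failure probability is at most $\sum_j2e^{-3(j+1)td}\le e^{-2td}$.

Given $\delta\ne\delta'$, choose $j\ge0$ with $2^{-j}R<\|\delta-\delta'\|\le2^{1-j}R$. Approximating both points in $N_j,N_{j+1},\dots$ gives $\|X_\delta-X_{\delta'}\|\le CAtR\sum_{i\ge j}(i+1)2^{-i}\le CAtR\,2^{-j/2}$.
\end{proof}

\begin{lemma}\label{lem:regular}
Let $w\sim\cN(0,\frac1d\mathrm I_d)$, and let $h(w,\delta)$ be continuous in $\delta$ with $h(w,0)=0$. Suppose that for all $\delta,\delta'\in\cB_R$,
\[
|h(w,\delta)-h(w,\delta')|\le|w\cdot(\delta-\delta')|\,\zeta\chi\,,
\]
where the nonnegative functions $\zeta,\chi$ of $(w,\delta,\delta')$ satisfy $\|\zeta\|_q\le\sigma\sqrt q$ for all $q\ge2$, $\|\chi\|_4\le b_4$ and $\chi\le b_\infty$. Then with probability at least $1-e^{-2d}$,
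\[
\sup_{\delta\in\cB_R}\Big|\frac1{\sqrt k}\sum_{\ell=1}^k a_\ell h(w_\ell,\delta)\Big|\le CR\sigma\Big(b_4+b_\infty\sqrt{d/k}\Big)\,.
\]
\end{lemma}
\begin{proof}
Put $v=\delta-\delta'$. By H\"older's inequality, the $q$-th absolute moment of the increment of $h$ is at most
\[
b_\infty^{q-2}b_4^2\,\|w\cdot v\|_{4q}^q\|\zeta\|_{4q}^q\le q!\,b_\infty^{q-2}b_4^2\big(4e\sigma\|v\|/\sqrt d\big)^q\,.
\]
By \eqref{eq:bern} the sum is $C\sigma(b_4+b_\infty\sqrt{d/k})$-regular, and Lemma \ref{lem:chain} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
We first treat the average $m(\delta)=\E_x[f(x+\delta)-f(x)]$.

\begin{lemma}\label{lem:mean}
With probability at least $1-e^{-2d}$, one has $\sup_{\cB_R}|m-M|\le CR/\sqrt n$.
\end{lemma}
\begin{proof}
Take $h(w,\delta)=\E_x[\psi(w\cdot x+w\cdot\delta)-\psi(w\cdot x)]-g(w\cdot\delta)$. Its derivative with respect to $t=w\cdot\delta$ is $\E_x\psi'(w\cdot x+t)-\E\psi'(Z+t)$. This is bounded by twice the total variation distance between $w\cdot x$ and $Z$, for fixed $w$. A coordinate of $x$ is within distance $C/d$ of $Z$ \cite{DF}, and $\|w\|Z$ is within distance $C\,|\|w\|-1|$ of $Z$. So Lemma \ref{lem:regular} applies with $\zeta=C(|\|w\|-1|+1/d)$, $\sigma=C/\sqrt d$ and $\chi=1$.
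\end{proof}

\begin{lemma}\label{lem:taylor}
Assume $\mu=0$. Fix $y\in\cB_R$ and $0<\rho\le R$. With probability at least $1-e^{-2d}$,
\[
\sup_{v\in\cB_\rho}\big|M(y+v)-M(y)-\nabla M(y)\cdot v\big|\le C\rho^2\Big(\frac{R^{p-2}}{d^{(p-1)/2}}+\frac1{\sqrt k}\Big)\,.
\]
\end{lemma}
\begin{proof}
Take $h(w,v)=g(w\cdot y+w\cdot v)-g(w\cdot y)-g'(w\cdot y)\,w\cdot v$ on $\cB_\rho$. By \eqref{eq:g}, Lemma \ref{lem:regular} applies with
\[
\zeta=|w\cdot v|+|w\cdot v'|,\qquad\chi=C\min\big(1,(|w\cdot y|+\zeta)^{p-2}\big)\,.
\]
Here $\sigma=2\rho/\sqrt d$, $b_4=C(R/\sqrt d)^{p-2}$ and $b_\infty=C$.
\end{proof}

We now turn to the fluctuations $D_\delta(x)=f(x+\delta)-f(x)-m(\delta)$. For the rest of this section, $L^q$ norms are taken over $x$. Let $\hat w_\ell=w_\ell/\|w_\ell\|$, and for $S\subset[k]$ put
\[
\Lambda(S)=\max\Big(\Big\|\sum_{\ell\in S}w_\ell w_\ell^\top\Big\|,\ \Big\|\sum_{\ell\in S}\hat w_\ell\hat w_\ell^\top\Big\|\Big),\qquad L_s=\log(ek/s)\,.
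\]

\begin{lemma}\label{lem:sub}
With probability at least $1-4e^{-d}$, for all $n\le s\le k$ and all $S$ with $|S|\le s$, one has $\Lambda(S)\le CsL_s/n$.
\end{lemma}
\begin{proof}
Since $\Lambda$ is monotone, we may take $|S|=s$. The vectors $\sqrt d\,w_\ell$ and $\sqrt d\,\hat w_\ell$ are isotropic with bounded subgaussian norm. By \cite[Theorem 4.6.1]{Ver}, $\Lambda(S)\le C(s+d+t)/d$ with probability at least $1-4e^{-t}$. Take $t=2sL_s+d$ and a union bound, using $\binom ks\le e^{sL_s}$ and $\sum_se^{-sL_s}\le1$. Finally, $1\le s/n$ and $n\le d$.
\end{proof}

\begin{lemma}\label{lem:BL}
Fix the weights. If $h_\ell:\R\to\R$ are measurable with $|h_\ell|\le c_\ell$, then for $q\ge2$,
\[
\Big\|\sum_{\ell\in S}\big(h_\ell(\hat w_\ell\cdot x)-\E_xh_\ell(\hat w_\ell\cdot x)\big)\Big\|_q\le C\Big(q\,\Lambda(S)\sum_{\ell\in S}c_\ell^2\Big)^{1/2}\,.
\]
\end{lemma}
\begin{proof}
We use the spherical Brascamp--Lieb inequality of \cite{CLL,BCM}, as stated in \cite[Section 3.1]{BCLM}. If $\sum_\ell\hat w_\ell\hat w_\ell^\top\preceq\Lambda\,\mathrm I_d$ and each $F_\ell\ge0$ is a function of $\hat w_\ell\cdot x$, then
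\[
\E_x\prod_\ell F_\ell^{1/(2\Lambda)}\le\prod_\ell(\E_xF_\ell)^{1/(2\Lambda)}\,.
\]
Take $\Lambda=\Lambda(S)$ and $F_\ell=\exp(2\Lambda t(h_\ell-\E_xh_\ell))$. Hoeffding's lemma gives $\E_xF_\ell\le\exp(2\Lambda^2t^2c_\ell^2)$. So the moment generating function of the sum is at most $\exp(\Lambda t^2\sum c_\ell^2)$ for all $t\in\R$, which implies the claim.
\end{proof}

The next lemma is the central estimate.

\begin{lemma}\label{lem:fluct}
Fix weights $(w_\ell)$ in the event of Lemma \ref{lem:sub}, and let $q\ge2$. With respect to the random signs, the $L^q$-valued process $D$ is $C\sqrt{q/n}$-regular.
\end{lemma}
\begin{proof}
Fix $\delta,\delta'$, and put $v=\delta-\delta'$ and $c_\ell=|w_\ell\cdot v|$. Then $\sqrt k(D_\delta-D_{\delta'})=\sum_\ell a_\ell\xi_\ell$, where $\xi_\ell$ is the centered version of $\psi(w_\ell\cdot x+w_\ell\cdot\delta)-\psi(w_\ell\cdot x+w_\ell\cdot\delta')$. Before centering, this is a function of $\hat w_\ell\cdot x$ bounded by $c_\ell$. Relabel the neurons so that $c_1\ge\dots\ge c_k$. By Lemma \ref{lem:sub}, for $s\ge n$,
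\begin{equation}\label{eq:c}
sc_s^2\le\sum_{\ell\le s}c_\ell^2\le C\|v\|^2sL_s/n\,.
\end{equation}
For the first $n$ neurons and any signs, Lemma \ref{lem:BL} and $L_n\le2\sqrt{k/n}$ give
\[
\Big\|\sum_{\ell\le n}a_\ell\xi_\ell\Big\|_q\le C\sqrt q\,L_n\|v\|\le C\|v\|\sqrt{qk/n}\,.
\]
This proves the lemma when $k\le d$.

Assume now $k>d=n$, and consider the convex function $\Gamma(a)=\|\sum_{\ell>d}a_\ell\xi_\ell\|_q$. Khintchine's inequality, $|\xi_\ell|\le2c_\ell$, and \eqref{eq:c} with $s=k$ give
\[
\E_a\Gamma\le(\E_a\Gamma^q)^{1/q}\le C\|v\|\sqrt{qk/d}\,.
\]
The Lipschitz constant of $\Gamma$ is at most the supremum of $(\sum_{\ell>d}\E_x[\varphi\xi_\ell]^2)^{1/2}$ over $\varphi$ in the unit ball of the dual of $L^q$. Fix such a $\varphi$. For $\ell>d$, put $b_\ell=\E_x[\varphi\xi_\ell]/c_\ell$, with the convention that $b_\ell$ and $\xi_\ell/c_\ell$ are zero if $c_\ell=0$. For any $S\subset\{d+1,\dots,k\}$, Lemma \ref{lem:BL} yields
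\[
\sum_{\ell\in S}b_\ell^2=\E_x\Big[\varphi\sum_{\ell\in S}b_\ell\,\xi_\ell/c_\ell\Big]\le C\Big(q\Lambda(S)\sum_{\ell\in S}b_\ell^2\Big)^{1/2}\,,
\]
and hence $\sum_{\ell\in S}b_\ell^2\le Cq\Lambda(S)$. Let $b_{(1)}\ge\dots\ge b_{(k)}$ be the numbers $|b_\ell|$ in decreasing order, padded with zeros. By Lemma \ref{lem:sub},
\[
\sum_{s\le d}b_{(s)}^2\le CqL_d\,,\qquad b_{(s)}^2\le CqL_s/d\quad\text{for }s\ge d\,.
\]
The rearrangement inequality and \eqref{eq:c} now give
\begin{align*}
\sum_{\ell>d}c_\ell^2b_\ell^2\le\sum_{s=1}^{k-d}c_{d+s}^2b_{(s)}^2&\le c_d^2\sum_{s\le d}b_{(s)}^2+\sum_{s>d}c_s^2b_{(s)}^2\\
&\le Cq\|v\|^2\Big(\frac{L_d^2}d+\frac1{d^2}\sum_{s\le k}L_s^2\Big)\le\frac{Cq\|v\|^2k}{d^2}\,,
\end{align*}
since $L_d^2\le4k/d$ and $\sum_sL_s^2\le k\int_0^1\log^2(e/z)\,dz=5k$. Thus $\mathrm{Lip}(\Gamma)\le C\|v\|\sqrt{qk}/d$.

A convex Lipschitz function of independent signs satisfies $\P(\Gamma>\E_a\Gamma+\mathrm{Lip}(\Gamma)\sqrt{8t})\le e^{-t}$ \cite[Theorem 6.10]{BLM}. Replacing $t$ by $td$ with $t\ge1$, we get $\Gamma\le Ct\|v\|\sqrt{qk/d}$ with probability at least $1-e^{-td}$. Adding the first $n$ neurons and dividing by $\sqrt k$ completes the proof.
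\end{proof}

\begin{lemma}\label{lem:key}
With probability at least $1-Ce^{-d}$, every attack $\Delta$ of norm $R$ and complexity $B\le n$ satisfies
\[
\E_x\sup_{\delta\in\Delta}\big|f(x+\delta)-f(x)-M(\delta)\big|\le CR\sqrt{B/n}\,.
\]
\end{lemma}
\begin{proof}
Combine Lemmas \ref{lem:chain}, \ref{lem:sub} and \ref{lem:fluct} with a union bound over $B\le n$. With probability at least $1-Ce^{-d}$, for every such $B$ and for $q=8B$,
\[
\|D_\delta-D_{\delta'}\|_q\le C\sqrt{B/n}\,\sqrt{R\|\delta-\delta'\|}\quad\text{for all }\delta,\delta'\in\cB_R\,.
\]
The rest of the argument is deterministic. Let $V$ be any subspace of dimension at most $B$. Take $2^{-j}R$-nets $N_j$ of $V\cap\cB_R$ with $|N_j|\le(3\cdot2^j)^B$ and $N_0=\{0\}$, and link each point of $N_{j+1}$ to a nearest point of $N_j$. The $L^q$ norm of a maximum of $N$ functions is at most $N^{1/q}$ times the largest of their norms. Therefore
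\[
\Big\|\sup_{\delta\in V\cap\cB_R}|D_\delta|\Big\|_q\le\sum_{j\ge0}(6\cdot2^j)^{1/8}\,C\sqrt{B/n}\,R\,2^{-j/2}\le CR\sqrt{B/n}\,.
\]
Taking the maximum over $e^B$ subspaces costs another factor $e^{1/8}$. Finally, Lemma \ref{lem:mean} lets us replace $m$ by $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replacing $\psi(t)$ by $\psi(t)-\mu t$ subtracts $\mu\,u\cdot\delta$ from $f(x+\delta)-f(x)$ and does not change $p$. So it suffices to prove \eqref{eq:main} when $\mu=0$. Then $M(0)=0$ and $\nabla M(0)=0$, and \eqref{eq:main} follows from Lemma \ref{lem:key} and Lemma \ref{lem:taylor} with $y=0$ and $\rho=R$.

For the second statement, take $\tau$ from \eqref{eq:value}. The assumptions force $n\ge1/c$, and they bound the right side of \eqref{eq:main} by $C(c^2+c^p+\sqrt c)$. For small $c$ this is at most $\eps\tau/2$, and also $Ce^{-d}\le\gamma/2$. An input is fooled only if $|f(x)|<\tau$ or $\sup_{\Delta}|f(x+\delta)-f(x)|\ge\tau$. Each of these events has $\P_x$-probability at most $\eps/2$.
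\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
Let $W_S$ be the matrix with rows $(w_\ell)_{\ell\in S}$. For $|S|=s\le d$, by \cite[Theorem II.13]{DSz},
\begin{equation}\label{eq:sv}
\P\big(\text{all singular values of $W_S$ are within }\sqrt{s/d}+t\text{ of }1\big)\ge1-2e^{-dt^2/2}\,.
\end{equation}
This allows us to control a small group of neurons exactly. Let $s\le\min(k,d/16)$ and $S=[s]$. For $t\in\R^s$, put $\delta(t)=W_S^\top(W_SW_S^\top)^{-1}t$ if the least singular value of $W_S$ is at least $1/2$, and $\delta(t)=0$ otherwise. The first case has probability $1-o(1)$.

\begin{lemma}\label{lem:steer}
One always has $\|\delta(t)\|\le2\|t\|$. With probability $1-o(1)$, $w_\ell\cdot\delta(t)=t_\ell$ for all $t$ and $\ell\le s$, and if $s=o(d)$ then also $\|\delta(t)\|\le(1+o(1))\|t\|$. Suppose that $t$ depends only on $x$ and the first $s$ neurons. Conditionally on these, the contribution of the other neurons to $f(x+\delta(t))-f(x)$, or to $M(\delta(t))$, has second moment at most $4\|t\|^2/d$.
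\end{lemma}
\begin{proof}
The first claims follow from the definition and \eqref{eq:sv}. For the last one, the remaining summands are conditionally independent and centered, and they are bounded by $|w_\ell\cdot\delta(t)|/\sqrt k$.
\end{proof}

Take $T$ from \eqref{eq:value}. In both parts below, $K\ge1$ is a large constant, fixed before letting $n\to\infty$. We recall that $R_*^2/n\le n^{-1/p}=o(1)$.

\begin{proof}[Proof of Theorem \ref{thm:upper}(i)]
Let $\beta=\E|\psi'(Z)|>0$ and $s=\lceil Kn/R^2\rceil$. Then $s\to\infty$, and $s/n$ is as small as we wish once $R$ exceeds a large constant depending on $K$. We construct a set $\Delta\subset\cB_R$ of at most $5^s$ points, in a subspace of dimension $s$, such that for each fixed $x$ and each choice of sign,
\begin{equation}\label{eq:gain}
\max_{\delta\in\Delta}\pm\big(f(x+\delta)-f(x)\big)\ge\beta\sqrt K/9\quad\text{with probability }1-o(1)\,.
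\end{equation}
The error $o(1)$ will not depend on $x$ or $R$. Once $\beta\sqrt K/9>T$, the claim follows from \eqref{eq:value} and Markov's inequality.

{\em The case $k\le d$.} Put $\eta=R/(2\sqrt s)$ and $\Delta=\{\delta(\eta z):z\in\{-1,1\}^s\}$. Since $R\le k^{1/4}$, we have $\eta\le1/(2\sqrt K)$. Choose $z_\ell$ to maximize $\pm a_\ell(\psi(w_\ell\cdot x+\eta z_\ell)-\psi(w_\ell\cdot x))$. These maxima are i.i.d.\ and bounded by $\eta$. As $\psi$ is differentiable almost everywhere, their mean divided by $\eta$ tends to $\beta$ when $\eta\to0$. So the mean is at least $\beta\eta/2$ if $K$ is large. By Chebyshev's inequality, with probability $1-o(1)$ the first $s$ neurons contribute at least
\[
\frac{\beta\eta s}{4\sqrt k}=\frac{\beta R}8\sqrt{\frac sk}\ge\frac{\beta\sqrt K}8\,.
\]
By Lemma \ref{lem:steer}, the other neurons contribute a term with second moment at most $R^2/d=o(1)$.

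{\em The case $k>d$.} Fix a subspace $V$ of dimension $s$, and let $\Delta$ be an $R/2$-net of its sphere of radius $R$. As in \cite[Lemma 3]{BCGT}, condition on all $a_\ell$ and $w_\ell\cdot x$. The projection of $\nabla f(x)$ onto $V\cap x^\perp$ is then an isotropic Gaussian vector of dimension at least $s-1$, with variance $\frac1{kd}\sum_\ell\psi'(w_\ell\cdot x)^2$ per coordinate. Hence with probability $1-o(1)$,
\[
\max_{\delta\in\Delta}\pm\nabla f(x)\cdot\delta\ge\frac\beta4R\sqrt{s/d}\,.
\]
It remains to bound the linearization error. For fixed $\delta\in\Delta$, write
\[
\big|\psi(w\cdot x+w\cdot\delta)-\psi(w\cdot x)-\psi'(w\cdot x)\,w\cdot\delta\big|=|w\cdot\delta|\,\chi\,,\qquad0\le\chi\le2\,.
\]
For any $t_0>0$,
\[
\chi\le2\cdot\one\{|w\cdot\delta|>t_0\}+\sup_{0<|t|\le t_0}\Big|\frac{\psi(w\cdot x+t)-\psi(w\cdot x)}t-\psi'(w\cdot x)\Big|\,.
\]
Since $R/\sqrt d\to0$, dominated convergence gives $\|\chi\|_4=o(1)$, uniformly in $x$ and $\delta$. So \eqref{eq:bern} applies with $\nu=o(R/\sqrt d)$ and $b=CR/\sqrt d$. Take $t=2s$ there and a union bound over the at most $5^s$ points of $\Delta$. With probability $1-o(1)$,
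\[
\max_{\delta\in\Delta}|f(x+\delta)-f(x)-\nabla f(x)\cdot\delta|\le R\sqrt{s/d}\,\big(o(1)+C\sqrt{s/k}\big)\le\frac\beta8R\sqrt{s/d}\,.
\]
As $R\sqrt{s/d}\ge\sqrt K$, this proves \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(ii)]
It suffices to find, with probability $1-o(1)$, a point $\delta_+$ of norm $O(R_*)$ with $M(\delta_+)\ge T+1$. By the symmetry $a\mapsto-a$, there is then also such a point $\delta_-$ with $M(\delta_-)\le-T-1$. Lemma \ref{lem:key} with $B=1$, together with \eqref{eq:value}, shows that this pair has fooling rate at least $1-\eps/2-o(1)$.

{\em The case $k\le d^{2-2/p}$.} Fix $t_0$ with $g(t_0)\ne0$, and let $s=\lceil K\sqrt k\rceil=o(n)$. For $\ell\le s$, put $t_\ell=t_0\one\{a_\ell g(t_0)>0\}$. By Lemma \ref{lem:steer} and the law of large numbers, with probability $1-o(1)$,
\begin{equation}\label{eq:narrow}
\|\delta(t)\|^2\le(1+o(1))\frac{Kt_0^2\sqrt k}2\,,\qquad M(\delta(t))\ge\frac{K|g(t_0)|}2-o(1)\,.
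\end{equation}
This holds for every fixed $K>0$, and we take $K$ large.

{\em The case $k>d^{2-2/p}$.} We take one gradient step on $M$. Put $R=KR_*$, $\lambda=R/\sqrt d=o(1)$ and $\alpha=g^{(p)}(0)/p!$. Note that $R\lambda^{p-1}=K^p$ and $R^2/\sqrt k\le K^2\le K^p$. Fix any $y$ with $\|y\|=R$. By \eqref{eq:g}, $\E M(y)^2\le C\lambda^{2p}=o(1)$.

Given all $a_\ell$ and $w_\ell\cdot y$, the projection of $\nabla M(y)$ onto $y^\perp$ is an isotropic Gaussian vector with variance $\frac1{kd}\sum_\ell g'(w_\ell\cdot y)^2$ per coordinate. By \eqref{eq:g}, dominated convergence and Chebyshev's inequality,
\[
\frac1{k\lambda^{2p-2}}\sum_\ell g'(w_\ell\cdot y)^2\to p^2\alpha^2\,\E Z^{2p-2}>\alpha^2\quad\text{in probability.}
\]
So $\|\nabla M(y)\|\ge|\alpha|\lambda^{p-1}$ with probability $1-o(1)$. For $\eta\in(0,1]$, let $\delta_+=y+\eta R\,\nabla M(y)/\|\nabla M(y)\|$. Lemma \ref{lem:taylor} with $\rho=\eta R$ gives
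\[
M(\delta_+)\ge(|\alpha|\eta-C\eta^2)K^p-o(1)\,.
\]
Choose $\eta$, depending only on $\psi$, so that the bracket is positive, and then take $K$ large. We have $\|\delta_+\|\le2KR_*$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
Let $M_\pm=\max_{\cB_R}\pm M$. These two variables have the same law. We will show that $M_+\to\theta$ in probability, and we put $\lambda=R/\sqrt d=o(1)$.

\begin{lemma}\label{lem:narrow}
If $k=o(d^{2-2/p})$, then $M_+\to\kappa r^2$ in probability, where $\kappa=\sup_{t\ne0}|g(t)|/t^2$.
\end{lemma}
\begin{proof}
Here $R^2=r^2\sqrt k$ for large $n$. For the lower bound, use \eqref{eq:narrow} with $K$ slightly below $2r^2/t_0^2$, and optimize over $t_0$.

For the upper bound, suppose first that $p=2$. Then $k=o(d)$, and \eqref{eq:sv} gives $M_+\le\kappa R^2\|W_{[k]}\|^2/\sqrt k\le\kappa r^2+o(1)$ with probability $1-o(1)$.

Suppose now that $p\ge3$, and fix $t_0\in(0,1)$. Let $\tilde g$ equal $g$ on $[-t_0,t_0]$ and be extended continuously by constants. Let $\tilde M$ be defined like $M$, with $\tilde g$ in place of $g$. Apply Lemma \ref{lem:regular} with $\zeta=|w\cdot\delta|+|w\cdot\delta'|$ and $\chi=C\min(t_0,\zeta)^{p-2}$. With probability $1-o(1)$,
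\[
\sup_{\cB_R}|\tilde M|\le CR\lambda^{p-1}+Ct_0R^2/\sqrt k=o(1)+Ct_0r^2\,.
\]
By \eqref{eq:g}, we also have $|g(t)-\tilde g(t)|\le(\kappa+Ct_0)t^2\,\one\{|t|>t_0\}$.

Let $s=\lceil2R^2/t_0^2\rceil$, so that $s\log k=o(d)$. By \eqref{eq:sv} and a union bound, with probability $1-o(1)$ every $S$ with $|S|\le s$ has $\|W_S\|^2\le1+o(1)$. On this event, for each $\delta\in\cB_R$ the set $\{\ell:|w_\ell\cdot\delta|>t_0\}$ has fewer than $s$ elements, since otherwise $st_0^2\le(1+o(1))R^2$. Therefore $\sup_{\cB_R}|M-\tilde M|\le(\kappa+Ct_0)r^2+o(1)$. Letting $t_0\to0$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:wide}
If $k/d^{2-2/p}\to\infty$, then $M_+\to|\alpha|e_pr^p$ in probability, where $\alpha=g^{(p)}(0)/p!$.
\end{lemma}
\begin{proof}
Here $R\lambda^{p-1}=r^p$ for large $n$, and both $R^2/\sqrt k$ and $d/k$ tend to zero. Fix $K\ge1$, and let $F(t)=\max(-K,\min(t,K))^p$. With $z_\ell=\sqrt d\,w_\ell$, define
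\[
P(y)=\frac1{\sqrt{kd}}\sum_{\ell=1}^ka_\ell F(z_\ell\cdot y)\,,\qquad y\in\cB_1\,.
\]
Let $H_K$ be the centered Gaussian process on $\cB_1$ with covariance $\E[F(z_1\cdot y)F(z_1\cdot y')]$. We compare $M$ with $P$, then $P$ with $H_K$, and then $H_K$ with $H$.

{\em Step 1.} Take $h(w,\delta)=g(w\cdot\delta)-\alpha\lambda^pF(w\cdot\delta/\lambda)$. Its derivative in $t=w\cdot\delta$ is $g'(t)-p\alpha t^{p-1}\one\{|t|\le K\lambda\}$. This is $O(|t|^p)$ for $|t|\le K\lambda$, and it is bounded by \eqref{eq:g} otherwise. Once $K\lambda\le1$, Lemma \ref{lem:regular} therefore applies with
\[
\zeta=|w\cdot\delta|+|w\cdot\delta'|,\qquad\chi=C\min(1,\zeta^{p-2})\big(K\lambda+\one\{\zeta>K\lambda\}\big)\,.
\]
Since $\one\{\zeta>K\lambda\}\le\zeta/(K\lambda)$, we can take $\sigma=2\lambda$, $b_4=C\lambda^{p-2}(K\lambda+1/K)$ and $b_\infty=C$. As $\lambda^p=r^p/\sqrt d$, we get with probability $1-o(1)$
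\begin{equation}\label{eq:step1}
\sup_{y\in\cB_1}|M(Ry)-\alpha r^pP(y)|\le Cr^p/K+o(1)\,.
\end{equation}

{\em Step 2.} Changing one neuron changes $\max P$ by at most $2K^p/\sqrt{kd}$. By the Efron--Stein inequality, $\mathrm{Var}(\max P)=O(K^{2p}/d)$. We claim that
\begin{equation}\label{eq:step2}
\E\max P-d^{-1/2}\,\E\max H_K\to0\,.
\end{equation}
The function $F$ is $pK^{p-1}$-Lipschitz. So the increments of both $P$ and $H_K/\sqrt d$ are subgaussian with scale $CK^{p-1}\|y-y'\|/\sqrt d$, and both processes are $CK^{p-1}$-regular. Integrating the tail bound of Lemma \ref{lem:chain} shows that restricting to an $\eta$-net $N$ of $\cB_1$ changes each expected maximum by at most $CK^{p-1}\sqrt\eta$. We take $|N|\le(3/\eta)^d$. For $\beta>0$, the function
\[
\Phi(X)=\frac1{\beta d}\log\sum_{y\in N}e^{\beta dX_y}
\]
is within $\log(3/\eta)/\beta$ of $\max_NX$. It therefore suffices to compare the expectations of $\Phi$, for fixed $\beta$ and $\eta$.

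Replace the $k$ summands of $P$, one at a time, by independent copies of $H_K/\sqrt{kd}$. At a given stage, let $X$ be the sum of the other terms, and let $Y$ be either version of the current term. The two versions have the same mean and covariance, and they are independent of $X$. So the expected Taylor expansions of $\Phi(X+Y)$ around $X$ agree to second order.

Write $\langle\cdot\rangle_t$ for the average over $y\in N$ with weights proportional to $e^{\beta d(X_y+tY_y)}$. The third derivative of $t\mapsto\Phi(X+tY)$ is $(\beta d)^2$ times the third cumulant of $Y$ under $\langle\cdot\rangle_t$. Its absolute value is thus at most $8(\beta d)^2\langle|Y|^3\rangle_t$. By Jensen's inequality,
\[
\langle|Y|^3\rangle_t\le\langle|Y|^3e^{t\beta dY}\rangle_0\,\langle e^{-t\beta dY}\rangle_0\,.
\]
Each $Y_y$ is either bounded by $K^p/\sqrt{kd}$ or a centered Gaussian with at most this standard deviation. Also $\beta K^p\sqrt{d/k}\le1$ for large $n$. Since $Y$ is independent of $\langle\cdot\rangle_0$, H\"older's inequality gives $\E\langle|Y|^3\rangle_t\le CK^{3p}(kd)^{-3/2}$ for $t\in[0,1]$. The total error over the $k$ replacements is at most $C\beta^2K^{3p}\sqrt{d/k}=o(1)$. This proves \eqref{eq:step2}.

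{\em Step 3.} Extend $H$ to $\cB_1$ by homogeneity of degree $p$. Realize $H(y)$ and $H_K(y)$ as the values of one isonormal Gaussian process at the functions $z\mapsto(z\cdot y)^p$ and $z\mapsto F(z\cdot y)$, in $L^2$ of the standard Gaussian measure. The derivative of $t^p-F(t)$ is bounded by $p|t|^p/K$. So the increments of $H-H_K$ have standard deviation at most $C\|y-y'\|/K$, and $(H-H_K)/\sqrt d$ is $(C/K)$-regular. By Lemma \ref{lem:chain},
\[
d^{-1/2}\,\E\max_{\cB_1}|H-H_K|\le C/K\,.
\]
By homogeneity, $\max_{\cB_1}H=\max(0,\max_{\mS^{d-1}}H)$. Its expectation differs from $\E\max_{\mS^{d-1}}H$ by $O(1)$, since $\E|H(y)|=O(1)$ at any fixed $y$. Hence $|\max P-e_p|\le C/K+o(1)$ with probability $1-o(1)$. The same holds for $-P$, which has the law of $P$. Combining this with \eqref{eq:step1} and letting $K\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
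Fix $\eta>0$. By Lemmas \ref{lem:key}, \ref{lem:narrow} and \ref{lem:wide}, with probability $1-o(1)$ we have $|M_\pm-\theta|\le\eta$ and, uniformly over attacks $\Delta$ of norm $R$ and complexity $B$,
\[
\P_x\Big(\sup_{\delta\in\Delta}|f(x+\delta)-f(x)-M(\delta)|>\eta\Big)\le\frac{CR\sqrt{B/n}}\eta=o(1)\,.
\]
On this event, every such attack has fooling rate at most $\P_x(|f(x)|\le\theta+2\eta)+o(1)$. The pair consisting of a maximizer and a minimizer of $M$ on $\cB_R$ has fooling rate at least $\P_x(0<|f(x)|<\theta-2\eta)-o(1)$. Take expectations over the network, use that $f(x)$ converges in law to $G$, and let $\eta\to0$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. {\em J. Amer. Math. Soc.}, 2010.
\bibitem{BCLM} F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp--Lieb inequalities for Markov semigroups. {\em IMRN}, 2011. arXiv:0907.2858.
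\bibitem{BCM} F. Barthe, D. Cordero-Erausquin, B. Maurey. Entropy of spherical marginals and related inequalities. {\em J. Math. Pures Appl.}, 2006.
\bibitem{BBC} P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. {\em NeurIPS}, 2021.
\bibitem{BGJ} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. {\em JMLR}, 2021.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. {\em Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BCGT} S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. {\em NeurIPS}, 2021. arXiv:2104.03863 (whose numbering we use).
\bibitem{CLL} E. Carlen, E. Lieb, M. Loss. A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. {\em J. Geom. Anal.}, 2004.
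\bibitem{Cha} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem{CS} W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. {\em Comm. Math. Phys.}, 2017.
\bibitem{DM} A. Daniely, I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
\bibitem{DS} A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. {\em NeurIPS}, 2020.
\bibitem{DSz} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{DF} P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 1987.
\bibitem{DGG} E. Dohmatob, C. Guo, M. Goibert. Origins of low-dimensional adversarial perturbations. arXiv:2203.13779, 2022.
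\bibitem{FMF} A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard. Robustness of classifiers: from adversarial to random noise. {\em NeurIPS}, 2016.
\bibitem{JT} A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. {\em Comm. Math. Phys.}, 2017.
\bibitem{MYV} O. Melamed, G. Yehudai, G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783, 2023.
\bibitem{MW} A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. {\em Math. Stat. Learn.}, 2023.
\bibitem{MS} S. Montgomery-Smith. The distribution of Rademacher sums. {\em Proc. Amer. Math. Soc.}, 1990.
\bibitem{MFFF} S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard. Universal adversarial perturbations. {\em CVPR}, 2017.
\bibitem{MFFFS} S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, S. Soatto. Robustness of classifiers to universal perturbations: a geometric perspective. arXiv:1705.09554, 2017.
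\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir. Gradient methods provably converge to non-robust networks. arXiv:2202.04347, 2022.
\bibitem{Ver} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}
\end{document}
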